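\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,booktabs,enumitem}
\usepackage[round]{natbib}

\newcommand{\act}{^\mathrm{act}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\title{On Wasted Actions and the Value of Predicting Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knowing who will have a bad outcome is different from knowing whom an intervention will help. Liu, Barocas, Kleinberg and Levy made this precise for Boolean outcomes: the outcome itself is the best measurement for guiding interventions only when one action works for everyone in need. We give a simpler proof of their theorem. Both directions follow from a single inequality, which credits a policy for the people it helps and charges it for the actions it wastes. No formula for the action value of a measurement is needed. The argument also shows that the original statement needs a nondegeneracy condition when some configurations of the latent states have probability zero, and it identifies the exact condition.
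\end{abstract}

\section{Introduction}

Risk predictions are often used to decide who receives help. Consider a clinic that knows exactly which of its patients will relapse, and nothing else about them. Some of these patients need a different drug, some need transport to appointments, and some need both. Since the clinic cannot tell them apart, it must either help none of them or pay for an intervention that is wasted on some. It would do better to know which patients a change of drug would save.

\citet{liu2024} turned this kind of observation into a characterization. Their main result (Theorem~4.2 in the arXiv version, whose numbering we follow) says that a Boolean outcome has the highest \emph{action value} among Boolean measurements exactly when it has a \emph{sufficient action}. Their proof, the only one we know of, handles the two directions by separate calculations. One finds the optimal policy given the outcome, derives a formula for its value, and compares it with the value of a ``pivotal'' measurement. The other expands the value of an arbitrary binary measurement into two truncated terms and bounds each of them.

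Our contribution is to replace both calculations with one inequality that holds for every policy, optimal or not. We keep their pivotal measurement. After recalling the model (Section~\ref{sec:model}), we illustrate the idea with two latent states (Section~\ref{sec:example}). There we also see that the first half of the theorem, as printed, is false for certain distributions without full support. Section~\ref{sec:main} proves the second half for all distributions and costs. It proves the first half, for costs in $(0,1)$, for every distribution for which it is true. It then treats zero cost and sets of measurements. Section~\ref{sec:related} discusses related ideas.

\section{Model}\label{sec:model}

We use the Boolean model of \citet{liu2024}, in which a planner faces a randomly drawn individual.

\begin{itemize}[leftmargin=*]
\item \emph{States}. The individual has a configuration of latent states $X=(X_1,\dots,X_s)\in\{0,1\}^s$, where $s\ge1$. Its distribution is arbitrary. It has \emph{full support} if every configuration has positive probability.
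\item \emph{Outcome}. The outcome $Y=Y(X)$ is a Boolean function of the states, and is also the planner's utility.
\item \emph{Measurements}. A measurement $M=M(X)$ is any Boolean function of the states. Perfect outcome prediction is the measurement $M=Y$.
\item \emph{Actions}. An action $a=[X_i\leftarrow x]$ overwrites one state with $x\in\{0,1\}$, at cost $c\ge0$. The resulting outcome is $Y^a$. The planner may instead do nothing, which is free and is written $\emptyset$, so that $Y^\emptyset=Y$.
\end{itemize}

A \emph{policy} $A=A(X)$ assigns an action or $\emptyset$ to each configuration. It earns
\[
v(A):=\E\bigl[\,Y^A-Y-c\cdot\mathbf 1\{A\ne\emptyset\}\,\bigr].
\]
A policy is \emph{based on} $M$ if it is a function of $M$. The \emph{action value} $V\act(M)$ is the maximum of $v(A)$ over the finitely many policies based on $M$. The action value of several measurements together is defined in the same way.

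\section{Illustrative examples with two latent states}\label{sec:example}

\subsection{Help and waste}

Let $Y=X_1\land X_2$ with $X$ uniform, as in the running example of \citet{liu2024}, and let $0<c<1$. The table shows the net gain in each configuration under two ways of using the action $[X_1\leftarrow1]$.

\begin{center}
\begin{tabular}{lcccc}
\toprule
$X_1X_2$ & $00$ & $01$ & $10$ & $11$\\
\midrule
Act when $Y=0$ & $-c$ & $1-c$ & $-c$ & $0$\\
Act when $X_1=0$ and $X_2=1$ & $0$ & $1-c$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

The second policy beats the first because it helps the same people and wastes nothing. It beats doing nothing because it helps someone. The general proof makes the same two comparisons.

\subsection{Two degenerate distributions}\label{sec:degenerate}

Read with its formal definition of sufficiency, the original theorem asserts that some measurement beats $Y$ whenever $Y\not\equiv0$, $c<1$, and no action makes $Y^a=1$ almost surely. The following examples satisfy these hypotheses, yet no measurement beats $Y$.

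\begin{itemize}[leftmargin=*]
\item \emph{Nobody can be helped}. Let $Y=X_1\land X_2$ with $X$ uniform on $\{00,11\}$. No action improves $00$, so every measurement has action value $0$.
\item \emph{One action helps everyone in need but would harm others}. Let $Y=X_1\oplus X_2$ with $X$ uniform on $\{00,01,10\}$. Setting a state to $0$ fails on $00$, and setting a state to $1$ sends $01$ or $10$ to $11$. So no action makes $Y^a=1$ almost surely. But applying $[X_1\leftarrow1]$ exactly when $Y=0$ gives the best possible net gain in every configuration that occurs.
\end{itemize}

Theorem~\ref{thm:main} shows that, for $0<c<1$, these are the only two kinds of exception.

\section{Main results: Boolean outcomes}\label{sec:main}

\subsection{A single measurement}

\begin{definition}
An action $a$ \textbf{helps} an individual if $Y=0$ and $Y^a=1$. An action that is taken and does not help is \textbf{wasted}. We write $r:=\max_a\Pr(a\text{ helps})$.
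\end{definition}

\begin{definition}\label{def:suff}
An action $a$ is \textbf{sufficient} if it helps almost everyone with $Y=0$. It is \textbf{strongly sufficient} if $Y^a=1$ almost surely.
\end{definition}

The first notion is the one that \citet{liu2024} describe in words and use in their proof. The second is their formal Definition~2, to which we return in Corollary~\ref{cor:printed}. Note that a sufficient action exists exactly when $r=\Pr(Y=0)$.

\begin{theorem}[When the outcome has maximum action value]\label{thm:main}
Let $Y$ be any Boolean function and let $X$ have any distribution.
\begin{enumerate}[label=(\roman*)]
\item If no action is sufficient and $r>0$, there is one measurement $M$ such that $V\act(M)>V\act(Y)$ for all $0<c<1$.
\item If some action is sufficient or $r=0$, then $V\act(Y)$ is maximal for all $c\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The net gain from an individual is $1-c$ if they are helped, $0$ if they are left alone, and at most $-c$ if an action is wasted on them. So every policy $A$ satisfies
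\begin{equation}\label{eq:key}
v(A)\le(1-c)\,\Pr(A\text{ helps})-c\,\Pr(A\text{ is wasted}),
\end{equation}
with equality if it wastes nothing. If $c\ge1$ or $r=0$, this shows that no policy beats doing nothing, so $V\act(Y)$ is maximal. Assume now that $c<1$ and $r>0$.

Take an action $a$ that helps with probability $r$, and let $M=\mathbf 1\{a\text{ helps}\}$. Applying $a$ exactly when $M=1$ wastes nothing, so it earns $(1-c)r$.

If a sufficient action exists, then $r=\Pr(Y=0)$, so $M=1-Y$ almost surely. Thus a policy based on $Y$ earns $(1-c)\Pr(Y=0)$, and by \eqref{eq:key} no policy earns more.

If none exists, consider any policy based on $Y$. It treats everyone with $Y=0$ alike. Either it leaves them alone and helps nobody, or it gives them one action, which helps with probability at most $r$ and is wasted with positive probability. For $c>0$, in both cases \eqref{eq:key} shows that it earns less than $(1-c)r\le V\act(M)$.
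\end{proof}

The proof never examines a competing measurement. Hence in case (ii), $Y$ is as valuable as observing all of $X$.

To recover the original wording, it remains to see that full support excludes the examples of Section~\ref{sec:degenerate}.

\begin{corollary}[The theorem in its original form]\label{cor:printed}
Let $Y\not\equiv0$. If $X$ has full support and no action is strongly sufficient, there is one measurement $M$ with $V\act(M)>V\act(Y)$ for all $0<c<1$. If some action is strongly sufficient, then $V\act(Y)$ is maximal for all $c\ge0$, whatever the support.
\end{corollary}

\begin{proof}
A strongly sufficient action is sufficient, which gives the second claim. For the first, each action leads to some configuration $z$ with $Y(z)=0$. That action leaves $z$ itself unchanged, and $z$ has positive probability, so the action is not sufficient. As $Y$ takes both values, some edge of the cube joins a $0$ of $Y$ to a $1$, so $r>0$. Theorem~\ref{thm:main}(i) applies.
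\end{proof}

\subsection{Free actions}

The original statement says ``for $c<1$'', but its proof gives a strict inequality only for $c>0$. For completeness we cover $c=0$ as well. Nothing above depends on this case.

\begin{proposition}[Zero cost]
Suppose that $Y\not\equiv0$, that $X$ has full support, and that no action is strongly sufficient. If $c=0$, some measurement has higher action value than $Y$.
\end{proposition}

\begin{proof}
As in Corollary~\ref{cor:printed}, $r>0$. Let $a=[X_i\leftarrow x]$ help with probability $r$. A policy based on $Y$ helps with probability at most $r$, so $V\act(Y)\le r$ by \eqref{eq:key}. Measure $Y^a$ instead. Apply $a$ when $Y^a=1$, and otherwise apply an action $b$ chosen as follows.
\begin{itemize}[leftmargin=*]
\item Suppose $a$ harms someone, that is, it sends a configuration with outcome $1$ to a configuration $z$ with outcome $0$. Take $b=[X_i\leftarrow1-x]$. This helps $z$. It also leaves unchanged everyone whom $a$ would harm, since they have $X_i=1-x$.
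\item Suppose $a$ harms nobody. On the face $\{X_i=x\}$, $Y$ takes the value $1$ because $r>0$, and the value $0$ because $a$ is not strongly sufficient. So some edge of this face leads from a configuration $z$ with outcome $0$ to one with outcome $1$. Take $b$ to be the action along that edge.
\end{itemize}
In both cases $Y^a(z)=Y(z)=0$, so $z$ receives $b$. The policy harms nobody, helps everyone whom $a$ helps, and also helps $z$. It therefore earns more than $r$.
\end{proof}

A different measurement can really be needed at $c=0$. Let $Y=X_1\oplus X_2$ with $X$ uniform, so that each action helps one configuration and harms one. At $c=3/4$, acting on two or more configurations loses value, so a measurement that beats $Y$ must isolate $00$ or $11$. On the other three configurations, every action harms at least as often as it helps. At $c=0$ such a measurement therefore has value $1/4=V\act(Y)$.

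\subsection{A set of measurements}

Since Theorem~\ref{thm:main} allows any distribution, it can be applied after conditioning on other measurements.

\begin{corollary}[Replacing the outcome in a measurement set]
Let $S$ be a tuple of measurements and let $\Pr(S=\sigma)>0$. Suppose that, conditional on $S=\sigma$, some action helps with positive probability and no action is sufficient. Then there is a measurement $M^*$ with $V\act(M^*,S)>V\act(Y,S)$ for all $0<c<1$.
\end{corollary}

\begin{proof}
The planner optimizes separately for each value of $S$, so the action value is the average of the conditional action values. On $\{S=\sigma\}$, let $M^*$ be the measurement that Theorem~\ref{thm:main}(i) gives for the conditional distribution. Elsewhere let $M^*=Y$. One term of the average strictly increases and the others are unchanged.
\end{proof}

This recovers Theorem~4.3 of \citet{liu2024} for positive costs, with sufficiency as in Definition~\ref{def:suff}. They assume that some action is optimal on $\{Y=0,S=\sigma\}$. That action must help with conditional probability at least $c>0$, and since it is not sufficient, $c<1$. Strong sufficiency would not do here even under full support: for uniform $X$, $Y=X_1\oplus X_2$ and $S=X_1\land X_2$, conditioning on $S=0$ gives the second example of Section~\ref{sec:degenerate}, and the pair $(Y,S)$ is optimal.

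\section{Further Related Work}\label{sec:related}

\paragraph{Pivotal measurements and response types}
The model, the characterization and the measurement $M$ in our proof (up to exchanging its two values) are due to \citet{liu2024}. The idea that withholding an ineffective action saves its cost also appears in their proof for measurement sets. Scoring a decision by how each individual would respond to it is standard in causal inference. For example, \citet{li2019} assign payoffs to compliers, always-takers, never-takers and defiers. Inequality~\eqref{eq:key} is a coarse version of that accounting, with the last three types merged. Our addition is the observation that this one bound settles both directions of the theorem.

\paragraph{Risk and the benefit of intervening}
\citet{ascarza2018} found that the customers most likely to leave a firm need not be the best targets for retention offers, and \citet{liu2025} survey the gap between prediction and intervention in social systems. In the oversight of language-model agents, \citet{zhang2026} characterize when a summary of the state supports decisions as well as the full state does. Their benchmark is a fully informed controller, whereas Theorem~\ref{thm:main}(i) requires the better measurement to be a single bit.

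\section{Conclusion}

A planner who sees only the outcome must treat everyone in need alike. Unless one action helps them all, the planner either helps nobody or wastes some actions, and a pivotal measurement avoids both losses whenever anyone can be helped. Inequality~\eqref{eq:key} turns this reasoning directly into a proof. The proof of Theorem~\ref{thm:main} makes no use of the structure of the cube, so it holds for any finite menu of equally costly actions whose binary outcomes are determined by the latent states.

\end{document}
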